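# The Price of Not Rotating: Additive Positional Encodings in One Attention Layer and the Corners Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained to fetch the token at a stated offset have been observed to build a rotation even when they are given no rotary embedding (RoPE). We ask what the alternative costs. We study one softmax attention layer of unlimited width, with arbitrary absolute position embeddings and arbitrary attention biases, on contexts of length $L$ with a fixed vocabulary and all offsets allowed. One RoPE head solves the task with logits of size $O(\log L)$. For any fixed number of additive heads, beating random guessing by any fixed amount requires logits or a readout Lipschitz constant of size $L^c$ for some $c>0$. When the number of heads may grow, the least product of head count, logit scale and Lipschitz constant is polynomially equivalent to the inverse density of the largest corner-free subset of the $L\times L$ grid. It is therefore larger than every power of $\log L$ and smaller than every power of $L$. The first result rests on a new theorem in additive combinatorics: a potential that separates the nontrivial corners of a dense set from the trivial ones must have polynomial range.

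## 1 Introduction

To retrieve a token by relative position, an attention head must combine three quantities: the position $i$ of the query, the offset $d$ that the query token names, and the position $j$ of a key. It must favor the key with $j=i-d$.

Positional encodings combine these quantities in different ways. RoPE (Su et al., 2024) multiplies a token's query by a rotation that depends on its position. Absolute embeddings add a position vector to the token vector. T5, ALiBi and KERPLE add a bias to the logit (Raffel et al., 2020; Press et al., 2021; Chi et al., 2022). We call all but the first of these *additive*.

Anonymous (2027) isolated this retrieval problem in a task called XoM. They trained three layer models with five additive schemes, including no encoding at all. In each case the last layer used keys on a circle and queries rotated to the target phase. Their analysis gives each pair $(d,i)$ a freely chosen query, so it does not say why a network should manufacture this interaction between token and position.

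We take up three questions:

1. *How sharply can one additive head address a position, if its dimension is unlimited?*
2. *Can a fixed number of heads and a nonlinear readout make up the difference, even for a small fraction of the inputs?*
3. *What is the cost when the number of heads is free?*

The answers come from one observation. Each term of an additive logit sees only two of $d,i,j$. The layer is therefore in the position of three players who must test $d+j=i$ when each player misses one number. That game is governed by *corners*, the configurations $(x,y),(x+h,y),(x,y+h)$ with $h\ne0$ (Chandra et al., 1983).

Our contributions, all for a single attention layer, are the following.

- **Dimension does not help one additive head.** Its best margin is $\Theta(L^{-2})$ in every dimension $D\ge2$. For large $L$ this is below the margin of a single rotating plane (Proposition 3.1).
- **A polynomial barrier for every fixed number of heads.** Any fixed advantage over guessing needs a polynomial logit scale or readout Lipschitz constant (Theorem 3.2).
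- **An equivalence with the corners problem.** With any number of heads, the optimal cost is determined up to a polynomial by the largest density of a corner-free set (Theorem 3.3).

The second item does not follow from density bounds for corners, which can only give subpolynomial estimates. It requires our main mathematical result, Theorem 4.3.

## 2 Preliminaries

### 2.1 XoM with all offsets

Positions are $0,\dots,L-1$, with $L\ge3$. A *condition* is a pair in
$$\mathcal T_L=\{(d,t):\ d\ge1,\ t\ge0,\ d+t\le L-1\}.$$
A marker naming the offset $d$ sits at position $i=t+d$. The tokens $x_j$ with $j<i$ are independent and uniform in a vocabulary of size $V\ge2$. The correct answer is $x_t$.

The *accuracy* of a model is the expected probability it gives to $x_t$ under a uniformly random condition. The model has *advantage* $\varepsilon$ if its accuracy is at least $1/V+\varepsilon$. Logarithms are natural.

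### 2.2 Additive layers

In an *additive layer* with $H$ heads, head $h$ gives the key at $j<i$ the logit
$$f_h(d,j,x_j)+g_h(i,j,x_j),\tag{1}$$
where $f_h$ and $g_h$ are arbitrary real functions. The marker also attends to itself, with a logit and a value that may depend on $(d,i)$ in any way. The other values are arbitrary functions of $(j,x_j)$. All values lie in the unit ball of a normed space, and the output $o_h$ is their softmax average.

A readout, which may depend on $(d,i)$ in any way, maps $(o_1,\dots,o_H)$ to a distribution on tokens. It is defined on the convex hulls of the values.

Besides $H$, we charge for two quantities.

- The *logit scale* $B\ge1$ bounds $|f_h(d,j,x)-f_h(d,j',x)|$ for all $h,d,j,j',x$.
- The *readout gain* $\Lambda\ge1$ is a Lipschitz constant for each output probability with respect to $\sum_h\|o_h-o_h'\|$.

Width, precision and the size of $g_h$ are free.

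This model contains every head with logit $q(d,i)^\top k(j,x_j)+b(i,j)$ and $q(d,i)=u_d+v_i$. Indeed, take $f=q(d,L-1)^\top k(j,x)$. Then $B$ can be taken to be twice the largest $|q^\top k|$ that occurs, or $1$ if that is larger. A lower bound on $B$ is thus a lower bound on actual query key products, whatever the bias.

### 2.3 The rotary benchmark

We recall the standard random choice of frequencies (Erdős & Rényi, 1957). Draw $m=\lceil8\log L\rceil$ frequencies uniformly from $[0,2\pi)$. By Hoeffding's inequality and a union bound, some choice satisfies
$$\frac1m\sum_{r=1}^m\cos(n\omega_r)\le\frac12\qquad(1\le n<L).$$
Let the marker pre-rotate its query by $-d$ positions, as in Barbero et al. (2024). The logit
$$\frac{4\log L}{m}\sum_r\cos\big((i-d-j)\omega_r\big)$$
then favors the target by at least $2\log L$. With one-hot values, one head reaches accuracy $1-1/L$ with gain $1$. This logit is not of the form (1).

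## 3 The Cost of Additive Retrieval

### 3.1 One head

We begin with the margin objective of Anonymous (2027). Queries $q(d,i)$ and keys $k_j$ lie in the unit ball of $\mathbb R^D$. The margin $\gamma$ is the least amount by which the target's logit exceeds that of another visible position.

**Proposition 3.1.** *If the logits are $q(d,i)^\top k_j+b(i,j)$ with $q(d,i)=u_d+v_i$, then for every $D$ and every bias $b$,*
$$\gamma\le\frac{8}{L(L-2)}.$$
*The margin $1/(\sqrt{10}\,L^2)$ is attained with $D=2$ and $b=0$.*

A circle with aligned queries has margin $1-\cos(2\pi/L)\sim2\pi^2/L^2$. For large $L$ it beats every such additive head.

### 3.2 A fixed number of heads

Several heads can divide the conditions among themselves. This lowers the exponent, but cannot bring it to zero.

**Theorem 3.2 (Polynomial barrier).** *For every $H\ge1$ and $\varepsilon>0$ there are $c>0$ and $L_0$ with the following property. For $L\ge L_0$, every additive layer with $H$ heads and advantage $\varepsilon$ satisfies*
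$$\max\{B,\ \Lambda V\}\ge L^{c}.$$
*Conversely, for every integer $r\ge1$, some additive layer with $2^{r-1}$ heads has accuracy at least $1-1/L$, gain $1$ and $B\le4rL^{2/r}\log L$.*

For fixed $H,V,\varepsilon$ and gain $L^{o(1)}$, the required logits are exponential in those of RoPE.

### 3.3 Any number of heads

Let $\delta_\angle(L)$ be the largest density of a subset of $\{0,\dots,L-1\}^2$ with no corner.

**Theorem 3.3 (Equivalence with corners).** *Every additive layer with advantage $\varepsilon>0$ satisfies*
$$4000\,(BH/\varepsilon)^2\,\Lambda V\ \ge\ 1/\delta_\angle(L).$$
*Conversely, some additive layer with $H=\lceil8\log L/\delta_\angle(L)\rceil$, $B=2\log L$ and $\Lambda=1$ has accuracy at least $1-1/L$.*

For large $L$ it is known that
$$\exp\big(-C\sqrt{\log L}\big)\le\delta_\angle(L)\le\exp\big(-c(\log L)^{1/600}\big),$$
with absolute constants $c,C>0$. The lower bound comes from Behrend (1946), and the upper bound from Jaber et al. (2025, Theorem 1.1).

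Fix $V$, and let $\operatorname{cost}(L)$ be the infimum of $HB\Lambda$ over additive layers with accuracy at least $0.9$. Theorem 3.3 gives
$$\log\operatorname{cost}(L)=\Theta\big(\log(1/\delta_\angle(L))\big).$$
No additive encoding has polylogarithmic cost. Finding the order of $\log\operatorname{cost}(L)$ is the same problem as finding the order of $\log(1/\delta_\angle(L))$.

### 3.4 A small nonlinear stage does not remove the barrier

Suppose each head switches among $R$ rules of the form (1), according to an arbitrary function of $(d,i)$. Run the rules as separate heads and let the readout select among them. Both lower bounds then hold with $HR$ in place of $H$, where $B$ bounds the scale of every rule.

A ReLU network with $w$ hidden units has at most $2^w$ affine pieces. Suppose such a network computes the queries from the sum of the marker and position embeddings. Then Theorem 3.2 holds for every fixed $w$. For fixed $V$ and $\varepsilon$, polylogarithmic $H,B,\Lambda$ require $w=\Omega((\log L)^{1/600})$.

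## 4 Corner Potentials

### 4.1 From a head to a potential

We use symmetric coordinates. Put
$$\Pi=\{p\in\mathbb Z^3:p_1+p_2+p_3=0\},\qquad Q_N=\{p\in\Pi:0\le p_1,p_2<N\},$$
and identify the condition $(d,t)$ with the point $(d,t,-i)\in Q_L$.

From now on a *corner* is a triple $(x,y,z)\in\mathbb Z^3$. With $h=-(x+y+z)$, its points are
$$p^1=(x+h,y,z),\qquad p^2=(x,y+h,z),\qquad p^3=(x,y,z+h).$$
It is *trivial* if $h=0$. Nontrivial corners are the usual ones in the first two coordinates. A corner lies in a set if its three points do.

**Definition 4.1.** A *$(B,\kappa)$-potential* on a finite set $S\subset\Pi$ is a map $\Phi:S\to[-B,B]^3$ such that:

1. $\Phi_1+\Phi_2+\Phi_3=0$ at every point;
2. every $T\subset S$ contains at most $\kappa|T|$ corners whose *gap*
$$\Delta=\Phi_1(p^1)+\Phi_2(p^2)+\Phi_3(p^3)$$
is less than $1$.

Trivial corners have gap $0$. So $\kappa=1$ says that every nontrivial corner has gap at least $1$. This case is a real valued form of the combinatorial degenerations of Christandl et al. (2022).

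**Proposition 4.2.** *Let an additive layer have advantage $\varepsilon>0$, and put $\kappa=\lceil4eH\Lambda V/\varepsilon\rceil$. Then some $S\subset\mathcal T_L$ with*
$$|S|\ge\frac{\varepsilon L^2}{8H}-\kappa L$$
*carries a $(B,\kappa)$-potential.*

### 4.2 Dense sets need polynomial range

**Theorem 4.3.** *For every $\alpha\in(0,1]$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and a set $S\subset Q_N$ with $|S|\ge\alpha N^2$ carries a $(B,\kappa)$-potential, then*
$$\max\{B,\kappa\}\ge N^c.$$

A corner-free set carries the zero potential with $\kappa=1$. Theorem 4.3 therefore contains the corners theorem of Ajtai & Szemerédi (1974). It also has a simple one dimensional consequence.

**Corollary 4.4.** *Let $A\subset\{1,\dots,N\}$ have density at least $\alpha$. Suppose $F:A\to[0,B]$ satisfies $F(a-h)+F(a+h)\ge2F(a)+1$ whenever $a-h,a,a+h\in A$ and $h\neq0$. Then $B\ge N^{c'}$ for large $N$, where $c'>0$ depends only on $\alpha$.*

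*Proof.* The set $\{p\in Q_{2N}:p_1-p_2\in A\}$ has density at least $\alpha/4$. The vector $(F,F,-2F)$, evaluated at $p_1-p_2$, is a $(2B,1)$-potential on it. □

### 4.3 How the proof works

On the full grid, a potential behaves like a convex function, and gaps add up as corners grow. We recover part of this growth on an arbitrary dense set.

An extremal argument first passes to a subset whose corners form a quasirandom graph near most points, at every scale in a polynomial range. At each such scale, we sum the gaps over $M^2$ small windows. The interior terms cancel, and only $O(M)$ boundary terms remain. Typical gaps must therefore grow by a factor of order $M$ from one scale to the next.

The obstacle is that each step has exceptions, and there are about $\log N$ steps. Lemma B.3 stops the exceptions from accumulating. It turns a bound on all but $10^{-6}$ of the gaps into a bound on all but an arbitrarily small fraction of the points, losing only an absolute constant.

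## 5 Limitations

The results concern one attention layer, together with the preprocessing of Section 3.4. They do not bound deeper networks, whose earlier layers can compute products of marker and position features. They give a reason to compute such products, but do not show that rotation is the only useful product or that training selects one frequency. The encoding of Shaw et al. (2018), which multiplies the query by a relative position vector, is not additive in our sense.

The exponent in Theorem 4.3 comes from a compactness argument and is not explicit. For $H$ heads we show that the best exponent is positive and at most $2/(1+\lfloor\log_2H\rfloor)$. We do not know whether its order is $1/\log H$.

## 6 Conclusion

In one layer, a rotary head retrieves a stated offset with logarithmic logits. Additive encodings pay a polynomial price at every fixed number of heads. Their optimal cost over all head counts is set by the corners problem. Extra width and better biases change neither conclusion, because neither lets one term of a logit see the offset and both positions.

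## 7 Related Work

**Positional encodings.** The task and the margin objective are from Anonymous (2027). Barbero et al. (2024) construct position selective RoPE heads, and Urrutia et al. (2026) bound the logit gaps of particular rotary constructions. Wen et al. (2026) prove a limit on copying for one layer with shift invariant encodings. Han et al. (2026) compare absolute and relative kernels beyond the training length.

Two party communication arguments, such as those of Sanford et al. (2023), bound width and precision. Those resources are not the obstacle here, since the planar head of Proposition 3.1 selects the target with $O(\log L)$ bit numbers. Our use of a single token's influence follows Hahn (2020).

**Corners.** Chandra et al. (1983) linked corners to three party communication and used coverings by translates. Our digit construction adapts Behrend (1946) and the carry protocol of Linial et al. (2019). Christandl et al. (2022) obtain corner-free sets from degenerations by selecting level sets, as we do in Theorem 3.3. Combined with Jaber et al. (2025), that argument gives $\max\{B,\kappa\}\ge\exp((\log N)^{\Omega(1)})$ in Theorem 4.3. By Behrend's example it can never give more than $\exp(O(\sqrt{\log N}))$.

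Our proof uses the tripartite graph of Solymosi (2003), uniform containers as in Shkredov (2006), and quasirandomness as in Chung et al. (1989). The first step of Lemma B.3 is a cone argument of the kind used for coboundary expansion (Gromov, 2010). To our knowledge, the rest of that lemma and its use across scales are new.

# Appendix

## A Proofs of the Retrieval Bounds

### A.1 One head

*Proof of Proposition 3.1.* The conditions $(d,t+1)$ and $(d+1,t)$ have the same marker position, and each target competes with the other. Adding their margin inequalities cancels $v_i$ and the bias:
$$(u_d-u_{d+1})^\top(k_{t+1}-k_t)\ge2\gamma.$$
Let $a=\lfloor(L-1)/2\rfloor$ and $a'=L-1-a$. Summing over $1\le d\le a$ and $0\le t<a'$ gives
$$2aa'\gamma\le(u_1-u_{a+1})^\top(k_{a'}-k_0)\le4,$$
because $u_1-u_{a+1}=q(1,L-1)-q(a+1,L-1)$. Finally, $aa'\ge L(L-2)/4$.

For the construction take
$$q(d,i)=\tfrac1{\sqrt5}\big(2(i-d)/L,\,-1\big),\qquad k_j=\tfrac1{\sqrt2}\big(j/L,\,j^2/L^2\big).$$
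Then $q^\top(k_t-k_j)=(t-j)^2/(\sqrt{10}L^2)$. □

### A.2 Extracting a potential

*Proof of Proposition 4.2.*

**A head that often reads the target.** Let $w_h$ be the attention weight of head $h$ on position $t$. Deleting that key changes $o_h$ by at most $2w_h$ in norm. After deletion the prediction is independent of $x_t$, so its accuracy is $1/V$.

Put $\theta=\varepsilon/(4H\Lambda)$. Call a condition and a token $x$ *heavy for $h$* if $\mathbb E[w_h\mid x_t=x]>\theta$. If they are heavy for no head, deletion changes the expected probability of $x$ by at most $2H\Lambda\theta=\varepsilon/2$. Hence at least an $\varepsilon/2$ fraction of these pairs are heavy for some head.

Since $|\mathcal T_L|\ge L^2/4$, there are $h$ and $x$ whose set $S_0$ of heavy conditions has size at least $\varepsilon L^2/(8H)$. Write $f(d,j)=f_h(d,j,x)$ and $g(i,j)=g_h(i,j,x)$.

**Few rivals.** For $(d,t)\in S_0$, call $j<i$ a *rival* if
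$$f(d,j)+g(i,j)>f(d,t)+g(i,t)-1.$$
Let $R$ be the number of rivals, including $t$. The number $Z$ of other rivals that carry token $x$ is binomial with parameters $R-1$ and $1/V$. Therefore
$$\theta<\mathbb E[w_h\mid x_t=x]\le\mathbb E\frac{e}{1+Z}\le\frac{eV}{R},$$
and $R\le\kappa$.

**Bounding $g$.** Rivals do not change if we subtract a function of $d$ from $f$, or a function of $i$ from $g$. So assume $0\le f\le B$.

For each $i$, remove from $S_0$ the $\kappa$ conditions with marker position $i$ and largest $g(i,t)$, or all of them if there are fewer. Call the remaining set $S$. Shift $g(i,\cdot)$ so that its largest value on the remaining conditions is $0$.

If a remaining condition had $g(i,t)<-B$, all $\kappa$ removed targets would be its rivals. With $t$ itself this would give $\kappa+1$ rivals. Thus $-B\le g\le0$ on $S$.

**The potential.** At the point $(d,t,-i)\in S$ put
$$\Phi=\big(-g(i,t),\ \ f(d,t)+g(i,t),\ \ -f(d,t)\big).$$
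A corner $(d,j,-i)$ in $S$ has $0\le j<i$. With $t=i-d$, its gap is
$$f(d,t)+g(i,t)-f(d,j)-g(i,j).$$
This is less than $1$ exactly when $j$ is a rival for the condition $p^2$. Each point is therefore the point $p^2$ of at most $\kappa$ such corners. □

### A.3 Lower bounds

Note that $\kappa\le12H\Lambda V/\varepsilon$. Proposition 4.2 gives
$$\kappa\ge\frac{\varepsilon L}{16H}\qquad\text{or}\qquad|S|\ge\frac{\varepsilon L^2}{16H}.\tag{A.1}$$

*Proof of the lower bound in Theorem 3.2.* In the first case, $\Lambda V\ge\varepsilon^2L/(192H^2)$. In the second, apply Theorem 4.3 with $\alpha=\varepsilon/(16H)$. Decreasing $c$ absorbs the constants. □

*Proof of the lower bound in Theorem 3.3.* A row of the grid is corner-free, so $1/\delta_\angle(L)\le L$. This settles the first case of (A.1).

In the second case, classify the points of $S$ by $\lfloor2(\Phi_1+B)\rfloor$ and $\lfloor2(\Phi_3+B)\rfloor$. Some class $T$ has $|T|\ge|S|/(25B^2)$. Every corner in $T$ has
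$$\Delta=\big[\Phi_1(p^1)-\Phi_1(p^2)\big]+\big[\Phi_3(p^3)-\Phi_3(p^2)\big]<1,$$
so $T$ contains at most $\kappa|T|$ corners.

Keep each point of $T$ independently with probability $q=(2\kappa)^{-1/2}$. Then delete one point from each surviving nontrivial corner. The result is corner-free, and its expected size is at least $(q-\kappa q^3)|T|=|T|/\sqrt{8\kappa}$. Hence
$$\frac1{\delta_\angle(L)}\le400B^2\,\frac H\varepsilon\sqrt{8\kappa}\le4000\,(BH/\varepsilon)^2\Lambda V.\qquad\square$$

### A.4 Constructions

Put $\beta=2\log L$. Use one-hot token values with the $\ell_1$ norm, and give the marker any probability vector as its value. It suffices that each condition have a head in which the target leads all other visible positions by $\beta$. The readout returns the output of that head. Its gain is $1$ and its accuracy is at least $1-Le^{-\beta}=1-1/L$.

*Construction for Theorem 3.2.* Let $[u]\in\mathbb Z^r$ be the digit vector of $u$ in base $\lceil L^{1/r}\rceil$. The vector $\chi=[i]-[d]-[t]$ is determined by the carries in $d+t=i$, so it takes at most $2^{r-1}$ values. For each value use a head with logits
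$$-\beta\,\big\|[i]-\chi-[d]-[j]\big\|_2^2$$
and self logit $-\beta$. In the head with the correct $\chi$, the logit is $-\beta\|[t]-[j]\|_2^2$.

Expand the square, and subtract the terms that do not involve $j$ from all logits, including the self logit. The result has the form (1) with $f=-2\beta[d]^\top[j]$. Its range is at most $2\beta rL^{2/r}$. □

*Construction for Theorem 3.3.* Translate a largest corner-free set by a uniform vector in $\{-L+1,\dots,L-1\}^2$. A given condition is covered with probability at least $\delta_\angle(L)/4$. By a union bound, some $H=\lceil8\log L/\delta_\angle(L)\rceil$ translates $A_h$ cover $\mathcal T_L$. Use self logit $0$ and
$$f_h(d,j)=\beta\,\mathbf 1[(d,j)\in A_h],\qquad g_h(i,j)=\beta\,\mathbf 1[(i-j,j)\in A_h].$$
If $(d,t)\in A_h$, the target has logit $2\beta$. If some $j\ne t$ also had logit $2\beta$, then $(d,j)$, $(d+t-j,j)$ and $(d,t)$ would form a nontrivial corner in $A_h$. So all other logits are at most $\beta$. □

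## B Proof of Theorem 4.3

### B.1 Regular cells

In Sections B.1–B.3, fix sets $X_1,X_2,X_3\subset\mathbb Z$, a set $S\subset\Pi\cap(X_1\times X_2\times X_3)$ and a number $s>0$. Fix also $\Phi:S\to\mathbb R^3$ with $\Phi_1+\Phi_2+\Phi_3=0$.

For $P\in\Pi$ and an integer $\ell\ge1$, put $n=600\ell$ and
$$I_a=\mathbb Z\cap[P_a-300\ell,\,P_a+300\ell),\qquad Y_a=X_a\cap I_a,$$
$$R_a=\{p\in\Pi:\ p_b\in I_b\text{ for both }b\ne a\}.$$
The *cell* $\mathcal C(P,\ell)$ is a tripartite graph with classes $Y_1,Y_2,Y_3$. Each $p\in S\cap R_a$ gives an edge of *type* $a$, which joins the two coordinates $p_b$ with $b\ne a$ and has *label* $\Phi_a(p)$. The triangles are the corners $(x,y,z)\in I_1\times I_2\times I_3$ that lie in $S$. The gap of a triangle is the sum of its labels.

Let $\pi_a$ be the edge density of type $a$. A *copy* of a properly 3-colored simple graph is a color preserving homomorphism from it to the cell.

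**Definition B.1.** The cell is *$\eta$-regular* if the following hold.

- **(R1)** There are $(1\pm\eta)sn^2$ edges of each type.
- **(R2)** For every interval $J\subset I_a$, we have $|Y_a\cap J|/|Y_a|=|J|/n\pm\eta$.
- **(R3)** Every properly 3-colored graph on at most $20$ vertices has $(1\pm\eta)\prod_u|Y_{\operatorname{color}(u)}|\prod_e\pi_{\operatorname{type}(e)}$ copies. The products run over its vertices and edges.
- **(R4)** At most an $\eta$ fraction of the triangles have $\Delta<1$.

A quantity is *negligible* if it is bounded by a function of $\eta$ that tends to zero with $\eta$. *Almost all* means all but a negligible fraction. These functions never depend on $s$ or the $\pi_a$. We always take $\eta$ sufficiently small.

For a kernel $W$ on a product of two finite sets with uniform probability measures, the cut norm is $\|W\|_\square=\max_{A,A'}\big|\int_{A\times A'}W\big|$.

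**Lemma B.2.** *An $\eta$-regular cell has the following properties.*

*(a) Let $F$ have at most $10$ vertices, and let $F'$ be an induced subgraph. A uniform copy of $F$ restricts to a uniform copy of $F'$, up to negligible total variation. Likewise, a uniform extension of a uniform copy of $F'$ is almost uniform. Almost every vertex of $Y_a$ has $sn^2/|Y_a|$ neighbors in each other class, up to negligible relative error.*

*(b) Let $U$ be a set of vertices of $Y_b$ with $b\ne a$, or a set of edges of type $a$. For almost every $u\in Y_a$, the share of $U$ among the neighbors of $u$ in $Y_b$, or among the triangles at $u$, differs negligibly from the overall share of $U$.*

*(c) For almost every $u\in Y_a$, the kernel $\mathbf 1_{\rm edge}/\pi_a-1$ on the product of the two neighborhoods of $u$ has negligible cut norm.*

*(d) Let $\sigma\ge0$. Call an edge supported if each endpoint has labels at most $\sigma$ on at least $60\%$ of its edges to the third class. Then only a negligible fraction of all edges are supported and have label below $-2\sigma$.*

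*Proof.* (a) Apply (R3) to $F'$, to $F$, and to two copies of $F$ glued along $F'$. The number of extensions of a uniform copy of $F'$ then has variance $O(\eta)$ times its squared mean. Together with (R1), this gives all three statements.

(b) Choose $u$ uniformly, and then two independent neighbors or two independent triangles at $u$. By (a), the two neighbors, or the two opposite edges, are almost uniform and independent. So the share at $u$ has negligible variance and almost the right mean.

(c) The 4-cycle density of a kernel is at least the fourth power of its cut norm. Multiply this density by the squares of the two neighborhood sizes and sum over $u$. Expanding gives $16$ signed, normalized counts of cones over subgraphs of a 4-cycle. By (R3), their main terms are equal and cancel, and what remains is $O(\eta)$ times one main term. Now use the degree estimate in (a) and Markov's inequality.

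(d) By (a) and (c), almost every supported edge $uu'$ has the following property. In at least $59\%$ of its triangles the other edge at $u$ has label at most $\sigma$, and the same holds at $u'$. Both bounds then hold in at least $18\%$ of its triangles. By (a) and (R4), almost every edge has $\Delta\ge0$ in at least $90\%$ of its triangles. A triangle with all three properties shows that the label of $uu'$ is at least $-2\sigma$. □

### B.2 From most gaps to almost all points

A *gauge change* uses functions $\psi_a:\mathbb Z\to\mathbb R$ to add
$$\big(\psi_2(y)-\psi_3(z),\ \ \psi_3(z)-\psi_1(x),\ \ \psi_1(x)-\psi_2(y)\big)$$
to $\Phi(x,y,z)$. It preserves the zero sum and every gap.

Put $\epsilon_0=10^{-6}$. Let $\tau(P,\ell)$ be the least $\tau\ge0$ such that at most an $\epsilon_0$ fraction of the triangles of $\mathcal C(P,\ell)$ have $|\Delta|>\tau$. A vertex $u\in Y_a$ is *central* if $|u-P_a|\le3\ell$. A point of $S$ is central if its three coordinates are.

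**Lemma B.3.** *Let $\mathcal C(P,\ell)$ be $\eta$-regular, and let $\tau=\tau(P,\ell)$. After a gauge change, the number of central points with $\max_a|\Phi_a|>252\tau$ is a negligible multiple of $sn^2$.*

*Proof.* The letters $x,y,z$ denote vertices of $Y_1,Y_2,Y_3$.

**Step 1: most labels can be made small.** Choose a uniform root $x_0$. Independently, choose a uniform walk $x_0y'x$ to each $x$ and a uniform walk $x_0y''x''y$ to each $y$. Set
$$\psi_1(x)=\Phi_3(x_0y')-\Phi_3(xy'),$$
$$\psi_2(y)=\Phi_3(x''y)-\Phi_3(x''y'')+\Phi_3(x_0y''),$$
using $0$ when there is no such walk.

The new label of an edge $xy$ is the alternating sum of the old labels around a 6-cycle. For a uniform edge, Lemma B.2(a) lets us extend this cycle by a common neighbor $z$ to an almost uniform wheel. The alternating sum equals an alternating sum of the six gaps of the wheel, because the labels on the spokes cancel. Each of the six triangles is almost uniform. So the new label exceeds $6\tau$ in absolute value with probability at most $6\epsilon_0$, up to a negligible error.

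Next choose a uniform neighbor $x_z\in Y_1$ of each nonisolated $z$, and pick $\psi_3(z)$ so that $zx_z$ has label $0$. Given a uniform edge $zx$, extend the walk $x\,z\,x_z$ by a common neighbor $y$. In the new gauge,
$$\Phi_2(zx)=\Delta(x,y,z)-\Delta(x_z,y,z)-\Phi_3(xy)+\Phi_3(x_zy).$$
So $|\Phi_2|>14\tau$ with probability at most $14\epsilon_0$, up to a negligible error. On a uniform triangle, $\Phi_1=\Delta-\Phi_2-\Phi_3$. This gives the same statement for $\Phi_1$ with $21$ in place of $14$.

Put $\sigma=21\tau$, and call an edge *small* if its label lies in $[-\sigma,\sigma]$. Since $6+14+21=41$, we can fix a gauge in which at most a $42\epsilon_0$ fraction of the edges of each type are not small.

**Step 2: anchors.** Call a vertex *sound* if at least $60\%$ of its edges to each other class are small. By Markov's inequality and the degree estimate, at least $99.9\%$ of each class is sound. Call an edge between sound vertices *exceptional* if its label is below $-2\sigma$. By Lemma B.2(d), a negligible fraction of the edges are exceptional.

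An *anchor* is a sound vertex $u\in Y_a$ with $3\ell<|u-P_a|<297\ell$. By (R2), anchors form at least $97\%$ of each class.

**Step 3: repairing the central vertices.** Let $D=sn^2/|Y_1|$. Almost every $x\in Y_1$ has all the following properties.

1. Both its degrees equal $D$ up to negligible relative error, and at least $96\%$ of each neighborhood consists of anchors.
2. At most a $43\epsilon_0$ fraction of its triangles have $\Delta<0$ or an opposite edge that is not small.
3. The conclusion of Lemma B.2(c) holds at $x$.
4. The number of points $(x,y,z)\in S$ with $yz$ exceptional is a negligible multiple of $D$.

The first three follow from Lemma B.2 and (R4). The fourth follows from Markov's inequality, since $yz$ determines the first coordinate of its point.

Fix a central $x$ with these properties. Let $m_3$ be a first percentile of the labels $\Phi_3(xy)$: at least $1\%$ of them are at most $m_3$, and at most $1\%$ are smaller. Define $m_2$ in the same way for $\Phi_2(zx)$.

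By property 3, the fraction of triangles at $x$ with $\Phi_3\le m_3$ and $\Phi_2\le m_2$ is at least $10^{-4}$, up to a negligible error. This exceeds $43\epsilon_0$. So one such triangle has $\Delta\ge0$ and $\Phi_1\le\sigma$, which gives
$$m_2+m_3\ge-\sigma.\tag{B.1}$$

Now consider the *points* $(x,y,z)\in S$ for which $y$ is an anchor. They satisfy $|z-P_3|<300\ell$, so all three of their edges belong to the cell. Distinct points have distinct $y$ and distinct $z$.

Discard those for which $z$ is not an anchor, or $yz$ is exceptional, or $\Phi_3<m_3$, or $\Phi_2<m_2$. At least $0.89D$ points remain. On them $\Phi_2+\Phi_3=-\Phi_1\le2\sigma$. Using (B.1),
$$\Phi_3-m_3\le2\sigma-m_2-m_3\le3\sigma,\qquad\Phi_2+m_3\le2\sigma.$$
Subtract $m_3$ from $\psi_1(x)$. Now at least $60\%$ of the edges from $x$ to each other class lead to anchors and have label at most $3\sigma$.

Make the corresponding change at all such central vertices of all three classes. Anchors are not central, so these changes do not disturb one another's bounds.

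**Step 4: conclusion.** The central vertices that were not repaired meet a negligible fraction of the edges. Apply Lemma B.2(d) with $3\sigma$ in the new gauge. Apart from a negligible multiple of $sn^2$, every edge between central vertices has label at least $-6\sigma$. If all three labels of a point obey this bound, each is also at most $12\sigma=252\tau$, because they sum to zero. □

### B.3 Gaps grow from one scale to the next

The *children* of $\mathcal C(P,M\ell)$ are the $M^2$ cells $\mathcal C(P',\ell)$ with $P'\in P+\ell Q_M$.

**Lemma B.4.** *There is an absolute constant $C\ge600$ with the following property. For every integer $M\ge600$ there is $\eta>0$ such that, if $\mathcal C(P,M\ell)$ and all its children are $\eta$-regular, then*
$$\sum_{P'\in P+\ell Q_M}\tau(P',\ell)\le CM\,\tau(P,M\ell).$$

*Proof.* Negligible quantities may now depend on $M$. Put $n=600\ell$ and $\tau_0=252\,\tau(P,M\ell)$. Write $R_a(P')$ for the regions of a child. Their points lie within $600\ell+2M\ell\le3M\ell$ of $P$ in every coordinate, so those in $S$ are central for the parent.

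Take the gauge of Lemma B.3 for the parent. Let $\widetilde\Phi=\Phi$ at points where $\max_a|\Phi_a|\le\tau_0$, and let $\widetilde\Phi=0$ elsewhere. Its three components still sum to zero. Write $\widetilde\Delta$ for its gaps, so that $|\widetilde\Delta|\le3\tau_0$.

In each child, almost all triangles have $\widetilde\Delta=\Delta\ge1$. At least an $\epsilon_0$ fraction have $|\Delta|\ge\tau(P',\ell)$. Also, each edge of a uniform triangle is almost uniform. Comparing two estimates for the mean of $\widetilde\Delta$, and using (R1), we get
$$\frac{\epsilon_0}2\,\tau(P',\ell)\le\frac1{sn^2}\sum_{a=1}^3\ \sum_{p\in S\cap R_a(P')}\widetilde\Phi_a(p)+\nu\tau_0,\tag{B.2}$$
where $\nu$ is negligible.

Sum (B.2) over the children. For fixed $p$ and $a$, exactly $600^2$ points $P'$ of the lattice $P+\ell\Pi$ satisfy $p\in R_a(P')$. They all lie within $600\ell$ of $p$ in the supremum norm. If every lattice point that close to $p$ is the center of a child, the total contribution of $p$ is proportional to $\sum_a\widetilde\Phi_a(p)=0$.

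Any other $p$ occurs only in children whose centers lie within $1200\ell$ of a lattice point outside $P+\ell Q_M$. There are at most $4800M$ such children. By (R1), the normalized terms of each have absolute sum at most $4\tau_0$. Therefore
$$\frac{\epsilon_0}2\sum_{P'}\tau(P',\ell)\le(19200M+\nu M^2)\,\tau_0.$$
Choose $\eta$ so that $\nu\le1/M$. □

### B.4 A counterexample can be made regular at every scale

From now on, $o(1)$ refers to $N\to\infty$ with $\alpha,\eta,M$ fixed.

**Lemma B.5.** *Suppose Theorem 4.3 fails for $\alpha$. Let $\eta\in(0,1)$ and $M\ge1$. Then there are $s>0$ and a sequence of $N\to\infty$, with sets $X_a$ and $S\subset Q_N\cap(X_1\times X_2\times X_3)$, such that:*

1. *$S$ carries a $(B,\kappa)$-potential with $B,\kappa\le N^{o(1)}$;*
2. *all but $o(N^2)$ points $p\in Q_N$ are good, meaning that $\mathcal C(P,\ell)$ is $\eta$-regular whenever $N^{1/2}\le\ell\le N^{3/4}$ and $\|P-p\|_\infty\le2M\ell$.*

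*Proof.*

**An extremal sequence.** A *configuration* consists of sets $X_a\subset\mathbb Z$ and $S\subset Q_N\cap(X_1\times X_2\times X_3)$. The *profile* of a finite set $R\subset\Pi$ is the vector $v(R)\in[0,1]^5$ listing the fractions of $p\in R$ with
$$p\in S,\qquad p\in X_1\times X_2\times X_3,\qquad p_1\in X_1,\qquad p_2\in X_2,\qquad p_3\in X_3.$$

Let $\mathcal V_r$ be the closure of the set of profiles $v(Q_N)$ of configurations with $N\ge r$ whose set $S$ carries a potential with $B,\kappa\le N^{1/r}$. The set $\mathcal V=\bigcap_{r\ge1}\mathcal V_r$ is compact. Since the theorem fails, taking $X_a=\mathbb Z$ shows that $\mathcal V$ contains a vector $(s',1,1,1,1)$ with $s'\ge\alpha$.

Put $\rho=\eta\alpha^{200}/800$. For $v'\in\mathcal V$ with first two coordinates $s',w'$, consider $s'/(w')^{1-\rho}$, defined as $0$ when $w'=0$. This function is continuous because $s'\le w'$. Let $\lambda\ge\alpha$ be its maximum. Among the maximizers choose
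$$v=(s,w,\xi_1,\xi_2,\xi_3)$$
of largest Euclidean norm. Then
$$s=\lambda w^{1-\rho}\ge\alpha w>0,\qquad\xi_a\ge w.$$
Fix a sequence of configurations with $v(Q_N)\to v$ and $B,\kappa\le N^{o(1)}$.

Potentials pass to subsets. They also pull back under the maps $u\mapsto P+hu$, for $P\in\Pi$ and integers $h\ge1$, and under permutations of the coordinates. So restricting to a *grid* $P+hQ_m$ with $m\ge N^{1/100}$ gives configurations whose limit profiles lie in $\mathcal V$. This remains true if we shrink the $X_a$ and restrict $S$ accordingly.

**Profiles are stable under subdivision.** Suppose that all but $o(N^2)$ points of $Q_N$ are partitioned into such grids. Let $G$ be the grid containing a uniform covered point. We claim that
$$\mathbb E\,\|v(G)-v\|_\infty\to0.\tag{B.3}$$
Any subsequential limit in law of $v(G)$ is a random vector $v'\in\mathcal V$ with mean $v$. Hence
$$s=\mathbb E s'\le\lambda\,\mathbb E (w')^{1-\rho}\le\lambda w^{1-\rho}=s.$$
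Strict concavity gives $w'=w$ almost surely, and then $s'=s$ almost surely. So $v'$ is a maximizer and $\|v'\|_2\le\|v\|_2$. Since $\mathbb Ev'=v$, we get $v'=v$. This proves (B.3).

**Most tiles are Fourier uniform.** Define $\operatorname{err}(R)\in[0,1]$ as the larger of $\|v(R)-v\|_\infty$ and
$$\max_a\ \max_{\theta\in[0,1]}\Big|\mathbb E_{p\in R}\big(\mathbf 1_{X_a}(p_a)-\xi_a\big)e^{2\pi\mathrm i\theta p_a}\Big|.$$
Cover all but $o(N^2)$ points of $Q_N$ by disjoint *tiles* $P+Q_m$ with $m=\lfloor N^{1/4}\rfloor$.

In each tile choose $a$ and $\theta$ attaining the maximum. By Dirichlet's theorem there is $1\le h\le m^{1/2}$ with $h\theta$ within $2m^{-1/2}$ of an integer. Partition all but an $O(m^{-1/4})$ fraction of the tile into grids of step $h$ and side $\lfloor m^{1/4}\rfloor$. On each grid the exponential varies by $O(m^{-1/4})$.

The error of the tile is therefore at most the mean of $\|v(G)-v\|_\infty$ over its grids, plus $O(m^{-1/4})$. By (B.3), the mean error of the tiles is $o(1)$.

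**All scales at once.** Let $\varphi(p)$ be the error of the tile containing $p$. Set $\varphi=1$ on the rest of $Q_N$ and $\varphi=0$ outside it. Then $\sum_p\varphi(p)=o(N^2)$.

Identify $\Pi$ with $\mathbb Z^2$ by its first two coordinates. The Hardy–Littlewood maximal inequality says that at most $O(\delta^{-1}\sum\varphi)$ points are the center of a square on which $\varphi$ has mean above $\delta$. Let $\delta\to0$ slowly. Discard these points, and those within $N^{9/10}$ of the boundary of $Q_N$. This discards $o(N^2)$ points. We show that each remaining point $p$ is good.

A *rhombus of side $n$* is a subset of $\Pi$ obtained by restricting two coordinates to intervals of length $n$. Let $R$ be one with $N^{1/3}\le n\le N^{4/5}$, lying within distance $O(n)$ of $p$. Tiles that cross its boundary cover an $o(1)$ fraction of it. The triangle inequality gives
$$\operatorname{err}(R)\le\mathbb E_R\,\varphi+o(1)=o(1).\tag{B.4}$$
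This estimate is uniform for each fixed implied constant, and so are those below.

**Verifying (R1) and (R2).** Take a cell as in the statement, with $n=600\ell$. Applying (B.4) to its regions $R_a$ gives (R1). Applying it to a rhombus in which $p_a$ ranges over $J\subset I_a$ gives
$$|X_a\cap J|=\xi_a|J|+o(n).$$
This holds first for $|J|$ at least any fixed multiple of $n$, and hence for all $J$. That gives (R2).

**Verifying (R3).** By (B.4), the function $\mathbf 1_{X_3}-\xi_3$, restricted to $[P_3-2n,P_3+2n)$, has Fourier transform $o(n)$ everywhere. Parseval's identity gives, for all $A\subset Y_1$ and $A'\subset Y_2$,
$$\#\{(x,y)\in A\times A':-x-y\in X_3\}=\xi_3|A||A'|+o(n^2).\tag{B.5}$$
Taking $A=Y_1$ and $A'=Y_2$ shows that $w=\xi_1\xi_2\xi_3$.

Let $W=\mathbf 1_{\rm edge}/\pi_3$ on $Y_1\times Y_2$, and put $\mu=|A||A'|/(|Y_1||Y_2|)$. Restrict the configuration to $R_3$, and replace $X_1,X_2$ by $A,A'$. By (B.5), the first two coordinates of its profile are $s\int_{A\times A'}W+o(1)$ and $w\mu+o(1)$. The first is at most the second, and every limit profile lies in $\mathcal V$. Therefore
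$$\int_{A\times A'}W\le\min\{\mu/\alpha,\ \mu^{1-\rho}\}+o(1).\tag{B.6}$$
The second bound is uniform in the cell and in $A,A'$, since a sequence violating it would contradict the maximality of $\lambda$.

We have $\mu^{1-\rho}\le\mu+\rho$ and $\int W=1$. The complement of a rectangle is a disjoint union of two rectangles. So (B.6) gives
$$\|W-1\|_\square\le2\rho+o(1).$$

We now use two standard facts.

- *Weak regularity* (Frieze & Kannan, 1999). A kernel with values in $[0,T]$ is within $\delta$ in cut norm of its block average over partitions with $O_{T,\delta}(1)$ parts.
- *Counting lemma* (Lovász, 2012, Chapter 10). For kernels with values in $[0,T]$, changing each edge kernel by at most $\delta$ in cut norm changes the density of a simple graph with $e$ edges by at most $eT^{e-1}\delta$.

Our kernel satisfies $W\le2/s$, a fixed constant. By the first bound in (B.6), any block average with boundedly many blocks has mass $o(1)$ above height $1/\alpha$. Truncate it there, and let $\delta\to0$ slowly. We obtain $W'$ with
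$$0\le W'\le1/\alpha,\qquad\|W-W'\|_\square=o(1).$$
The same argument applies to the other two edge types.

A graph on at most $20$ vertices has fewer than $200$ edges. Replacing each $W$ by $W'$ changes its density by $o(1)$. Replacing each $W'$ by $1$ changes it by at most $400\alpha^{-200}\rho+o(1)=\eta/2+o(1)$. This proves (R3).

**Verifying (R4).** By (R1) and (R3), the cell has $\Omega(n^3)$ triangles. They all lie in $S\cap(R_1\cup R_2\cup R_3)$. So at most $3\kappa n^2=o(n^3)$ of them have gap below $1$. □

### B.5 Completing the proof

*Proof of Theorem 4.3.* Suppose the theorem fails for $\alpha$. Take $M=\lceil C^2\rceil$ and a corresponding $\eta<1/2$ from Lemma B.4. Take the sequence given by Lemma B.5.

Put $\ell_j=M^j\lceil N^{1/2}\rceil$ for $0\le j\le J$, where $J$ is maximal with $\ell_J\le N^{3/4}$. Then $M^J=N^{1/4-o(1)}$. Let $\mathcal G_j$ be the set of $P\in\ell_j\Pi$ for which $P+Q_{\ell_j}$ contains a good point, and put
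$$\Sigma_j=\sum_{P\in\mathcal G_j}\tau(P,\ell_j).$$

For $j\ge1$, the cells indexed by $\mathcal G_j$ and all their children are $\eta$-regular. Every cell indexed by $\mathcal G_{j-1}$ is one of these children. Lemma B.4 gives
$$\Sigma_{j-1}\le CM\,\Sigma_j\le M^{3/2}\Sigma_j.$$

By (R4), every regular cell has $\tau\ge1$. Every cell has $\tau\le3B$. For large $N$ we have $|\mathcal G_0|\ge N^2/(2\ell_0^2)$ and $|\mathcal G_J|\le2N^2/\ell_J^2$. Hence
$$\frac{N^2}{2\ell_0^2}\le\Sigma_0\le M^{3J/2}\Sigma_J\le M^{3J/2}\cdot\frac{6BN^2}{M^{2J}\ell_0^2}.$$
It follows that $B\ge M^{J/2}/12=N^{1/8-o(1)}$. This contradicts $B\le N^{o(1)}$. □
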